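# MEAN ESTIMATION WHEN THE MISSING PATTERN JUMPS ACROSS AN UNKNOWN SURFACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean of a response that is missing at random is to be estimated from $d\ge 2$ covariates. The response probability jumps, by an amount bounded away from zero, across the graph of an unknown $\gamma$-Hölder function. On either side of this surface, the response probability and the covariate density are bounded away from zero and are Hölder smooth of order greater than $d/2$. The response has a bounded conditional second moment, and its regression function is otherwise arbitrary. The minimax rate is determined, up to constants, for every $\gamma$ and $d$. Uniform root-$n$ estimation is possible if and only if $\gamma\ge\gamma_d$, where $\gamma_2=1/\sqrt3$ and $\gamma_d=d(d-1)/(d+2)$ for $d\ge3$. For $\gamma>\gamma_d$ the usual efficiency bound is attained. The estimator, which uses the constants of the model, takes its two pilot estimates from opposite sides of the surface. In contrast, estimators with bounded sensitivity to one observation, including kernel, fixed-$k$ nearest neighbor and convex mixtures imputation, cannot be uniformly root-$n$ consistent when $\gamma<d-1$.

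*Key words and phrases:* Boundary fragment, convex mixtures imputation, jump discontinuity, minimax rate, missing at random.

## 1. Introduction

Nonresponse often follows a rule. A costly measurement may be offered mainly to units that pass a screening criterion, or a follow-up may be concentrated in one region. The chance of observing the response then changes abruptly along a boundary in the covariate space, and the analyst need not know where this boundary lies.

Suppose that a random sample

$$O_i=(X_i,\delta_i,\delta_iY_i),\qquad i=1,\dots,n, \tag{1.1}$$

is observed, where $X_i\in[0,1]^d$ has density $f$ and $\delta_i$ indicates that $Y_i$ is recorded. The data are missing at random (MAR; Rubin (1976)):

$$P(\delta=1\mid X,Y)=p(X). \tag{1.2}$$

Call $p$ the missing pattern function, and let $m(x)=E(Y\mid X=x)$. The target is $\mu=EY=\int mf$. An imputation estimator has the form

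$$\frac1n\sum_{i=1}^n\{\delta_iY_i+(1-\delta_i)\hat m(X_i)\}. \tag{1.3}$$

Kernel regression (KR) imputation takes for $\hat m$ a kernel-weighted average $\hat m_{KR}$ of the recorded responses. Nearest neighbor ($k$-NN) imputation takes the average $\hat m_{kNN}$ over the $k$ closest respondents. Under smoothness conditions, Cheng (1994) proved that KR imputation is asymptotically normal with variance

$$\sigma^2_{KR}=\mathrm{Var}\{m(X)\}+E\left\{\frac{\mathrm{Var}(Y\mid X)}{p(X)}\right\}, \tag{1.4}$$

which is the nonparametric efficiency bound (Hahn (1998)).

Ning, Liou and Cheng (2019) identified jumps of $p$ as a typical way in which those conditions fail. To obtain stable behavior they proposed convex mixtures (CM) imputation, which uses

$$\hat m_{CM}=\hat p\,\hat m_{KR}+(1-\hat p)\,\hat m_{kNN}, \tag{1.5}$$

where $\hat p$ is the kernel-weighted response rate. They examined jumps by simulation and regarded the non-regular case as beyond theoretical treatment. This leaves the underlying question open: when does a jump destroy root-$n$ estimation, and what is then the best possible accuracy?

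Two general theories bear on the question. First, cross-fitted doubly robust estimators are efficient when the estimates of $p$ and $m$ are consistent and the product of their $L^2$ errors is $o(n^{-1/2})$ (Chernozhukov et al. (2018)). A $\gamma$-Hölder surface can be located only up to a volume of order

$$\epsilon=n^{-\gamma/(\gamma+d-1)} \tag{1.6}$$

(Korostelev and Tsybakov (1993); Mammen and Tsybakov (1995)). If $p$ and $m$ both jump, each $L^2$ error is of order $\epsilon^{1/2}$ at best, so the product rule requires $\gamma>d-1$.

Second, higher-order estimators improve on the product rule in Hölder models. With a sufficiently smooth design they are efficient when the smoothness indices of $p$ and $m$ sum to more than $d/2$, and this bound cannot be lowered (Robins et al. (2008, 2009, 2017); see also Newey and Robins (2018)). That theory does not cover jumps. Even in the $L^2$ sense a jump has smoothness at most $1/2$, and the density of the respondents jumps as well.

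Other related work addresses different questions. Han and Ding (2026) and Viel (2026) give recent results on imputation and matching. Cattaneo, Titiunik and Yu (2025) study treatment effects along a known boundary. Functionals of a single unknown boundary are treated by Korostelev and Tsybakov (1993) and Reiß and Wahl (2019).

In this study the surface is a graph, the jump does not vanish, and $p$ and $f$ are bounded below and have smoothness greater than $d/2$ on each side. With no smoothness assumed for $m$, the minimax mean absolute error is shown to be of order $n^{-1/2}+n^{-\kappa}$, where

$$\kappa=\begin{cases}\dfrac{\gamma(3\gamma+2d-2)}{(\gamma+d-1)(3\gamma+d-1)},&0<\gamma\le1,\\[2ex] \dfrac{(d+2)\gamma+d-1}{(d+2)(\gamma+d-1)},&\gamma\ge1.\end{cases} \tag{1.7}$$

The exponent increases strictly with $\gamma$, and it equals $1/2$ at

$$\gamma_2=\frac1{\sqrt3},\qquad \gamma_d=\frac{d(d-1)}{d+2}\quad(d\ge3). \tag{1.8}$$

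In every dimension $d\ge2$, this is below the value $d-1$ given by the product rule.

Section 2 constructs an estimator that attains this rate and is efficient for $\gamma>\gamma_d$. Section 3 gives the matching lower bound, which holds even when $p$ and $m$ are two-valued and $X$ is uniform. It also shows that stable estimators, such as those in (1.3) and (1.5), cannot pass below $d-1$. Section 4 is a brief discussion, and the proofs are in the Appendix.

## 2. Crossed Inverse Probability Weighting

### 2.1. The model

Write $x=(u,z)$ with $u\in[0,1]^{d-1}$ and $z\in[0,1]$. Let $\mathcal H^s(B)$ consist of the functions on a unit cube whose derivatives of order less than $s$ are bounded by $B$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. Fix $d\ge2$, $\gamma>0$, $\alpha>d/2$, $0<b\le1/3$ and $B\ge1$. The model $\mathcal P$ consists of the laws that satisfy (1.2) and the following conditions.

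**(G)** The surface is $z=g(u)$, where $g\in\mathcal H^\gamma(B)$ and $1/4\le g\le3/4$.

**(S)** There are $f_0,f_1,p_0,p_1\in\mathcal H^\alpha(B)$, with $f_j\ge b$ and $b\le p_j\le1$, such that $(f,p)=(f_1,p_1)$ when $z\le g(u)$ and $(f,p)=(f_0,p_0)$ when $z>g(u)$.

**(P)** $|p_1-p_0|\ge b$ on the surface.

**(Y)** $E(Y^2\mid X)\le B^2$.

All of these functions are unknown. The requirement $\alpha>d/2$ is the usual one under which the smooth pieces can be estimated faster than $n^{-1/4}$. Put $q=pf$, $q_j=p_jf_j$, $\bar\gamma=\min(\gamma,1)$, and

$$D=1+\frac{d-1}{\bar\gamma},\qquad \tau=(n\epsilon)^{-1/(D+2)},\qquad r_n=\epsilon\tau=n^{-\kappa}. \tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $(d,\gamma,\alpha,b,B)$, and $n$ exceeds such a constant.

### 2.2. The estimator

For any positive functions $\tilde p$ and $\tilde q$,

$$q\left\{\frac1{\tilde p}+\frac{f-q/\tilde p}{\tilde q}\right\}-f=f\left(1-\frac p{\tilde p}\right)\left(\frac q{\tilde q}-1\right). \tag{2.2}$$

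The expression in braces is the corrected weight behind the second-order estimator of Robins et al. (2008). Near the surface one cannot tell on which side a point lies, so ordinary pilot estimates make both factors on the right of order one.

The remedy proposed here is to cross the pilots. Near the surface, $\tilde p$ always estimates $p_0$, the value above, while $\tilde q$ always estimates $q_1$, the value below. On either side one pilot is wrong, but the other is accurate, so the product is small. The weight is linear in $f$ and $q$. These can therefore be estimated on cells that are far too small to contain an observation, as in the estimation of quadratic functionals (Bickel and Ritov (1988)).

Discard at most five units so that $6$ divides $n$, and split the sample into halves. Each half serves once for training and once for evaluation. A training half is divided into three equal parts. Set

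$$J=\lceil\log^2n\rceil,\qquad L=\lceil\epsilon^{-1/\gamma}\rceil^{-1},\qquad h_n=\lceil n^{1/(2\alpha+d)}\rceil^{-1},\qquad \eta=\tau/J .$$

**Step 1: the surface.** Divide $[0,1]^{d-1}$ into $N=L^{-(d-1)}\asymp n\epsilon$ cubes $Q$ of side $L$. The following is a version of the piecewise polynomial edge estimator of Korostelev and Tsybakov (1993).

**Lemma 1.** *The first two training parts yield an estimator $\tilde g$ that is a polynomial of degree less than $\gamma$ on each $Q$, such that $\Delta_Q=\sup_Q|\tilde g-g|/\epsilon$ satisfies*

$$P(\Delta_Q>s)\le Ce^{-cs},\qquad 0\le s\le J,$$

*for every $Q$ and every law in $\mathcal P$.*

**Step 2: the projection.** Let $v(x)=\{z-\tilde g(u)\}/\epsilon$. Divide the unit cube into the strip $\mathcal S=\{-J<v\le J\}$ and the regions $R_1=\{v\le-J\}$ and $R_0=\{v>J\}$.

For $j=1,\dots,J$, the two layers of index $j$ are $\{j-1<v\le j\}$ and $\{-j<v\le1-j\}$. Cut each of them into cells by dividing its range of $v$ into $\lceil(j\tau)^{-1}\rceil$ equal intervals, and each edge of each $Q$ into $\lceil(j\tau)^{-1/\bar\gamma}\rceil$ equal intervals.

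Let $V(h)$ be the space of functions that vanish on $\mathcal S$ and are polynomials of degree less than $\alpha$ on each intersection of $R_0$ or $R_1$ with a cube of the grid of mesh $h$. Let $V$ be spanned by $V(h_n^2)$ and the indicators of the cells. Denote by $K$ the orthogonal projection onto $V$ in $L^2(dx)$, and by $K(x,x')$ its kernel.

**Step 3: the crossed pilots.** Use the third training part, and truncate every estimate of $f$ or $q$ to $[b^2,B]$.

Off the strip, estimate $f$ and $q$ by the orthogonal series estimators in $V(h_n)$. Let $\tilde q$ be the estimate of $q$, and let $\tilde p$ be its ratio to the estimate of $f$.

For $(u,z)\in\mathcal S$, form the upper and lower boxes

$$\{u'\in[0,1]^{d-1}:|u'-u|_\infty\le(\eta/J)^{1/\bar\gamma}\}\times\{\tilde g(u)\pm[\eta,2\eta]\}. \tag{2.3}$$

In each box, estimate $f$ and $q$ by the numbers of units and of respondents, divided by $n/6$ times the volume. Let $\tilde q(u,z)$ be the estimate of $q$ from the lower box. Let $\tilde p(u,z)$ be the ratio of the estimates of $q$ and $f$ from the upper box.

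**Step 4: the weights.** For distinct $i,j$ in the evaluation half, put

$$H_{ij}=\delta_iY_i\left[\frac1{\tilde p(X_i)}+\frac{K(X_i,X_j)}{\tilde q(X_i)}\left\{1-\frac{\delta_j}{\tilde p(X_i)}\right\}\right]. \tag{2.4}$$

Let $U$ be the average of $H_{ij}$ over ordered pairs. The crossed inverse probability weighting estimator $\hat\mu$ is the mean of the two values of $U$, truncated to $[-2B,2B]$. Its variance estimator is

$$\hat\sigma^2=\frac1n\sum_{i=1}^n\left\{\frac1{n/2-1}\sum_{j\ne i}(H_{ij}+H_{ji})-2\hat\mu\right\}^2, \tag{2.5}$$

where $j$ runs over the half that contains $i$.

**Theorem 1.** *Under conditions (G), (S), (P) and (Y),*

$$\sup_{\mathcal P}E|\hat\mu-\mu|\le C(n^{-1/2}+r_n). \tag{2.6}$$

*If $\gamma>\gamma_d$, then for every fixed law in $\mathcal P$,*

$$\sqrt n(\hat\mu-\mu)\to N(0,\sigma^2_{KR})$$

*in distribution, and $\hat\sigma^2\to\sigma^2_{KR}$ in probability.*

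## 3. Lower Bounds for Mean Estimation

### 3.1. Arbitrary estimators

Let $\mathcal P_0\subset\mathcal P$ be the submodel in which $X$ is uniform, $Y$ is binary, and

$$p(x)=\tfrac13+\tfrac13I\{z\le g(u)\},\qquad m(x)=m_0+\tfrac13I\{z\le g^*(u)\}. \tag{3.1}$$

Here $m_0\in[1/3,1/2]$, and both $g$ and $g^*$ satisfy (G).

**Theorem 2.** *Every estimator $T$ satisfies*

$$\sup_{\mathcal P_0}E|T-\mu|\ge c(n^{-1/2}+r_n). \tag{3.2}$$

*Hence, over every model between $\mathcal P_0$ and $\mathcal P$, the minimax mean absolute error is of order $n^{-1/2}+n^{-\kappa}$. It is $O(n^{-1/2})$ if and only if $\gamma\ge\gamma_d$.*

Thus the rate does not improve if the design and the two response rates are known and $m$ is a step function. In the least favorable configurations the two surfaces nearly coincide, and it is hard to tell which lies above the other.

### 3.2. Stable estimators

For a bounded estimator $T$, let $T^{i,o}$ be its value when $O_i$ is replaced by a fixed observation $o$ with a missing or binary response. Define the sensitivity

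$$\Lambda(T)=1\vee\sup_{P\in\mathcal P_0}\ \max_i\ \sup_{o,o'}\ n^2E_P(T^{i,o}-T^{i,o'})^2. \tag{3.3}$$

Bounded sensitivity means that one observation, wherever it lies, moves the estimate by $O(1/n)$ in root mean square. The cost of related stability constraints in other estimation problems is studied by Chakraborty, Luo and Barber (2026).

**Theorem 3.** *Every bounded estimator $T$ satisfies*

$$\sup_{\mathcal P_0}|ET-\mu|\ge c\,\epsilon\,\Lambda(T)^{-1/D}. \tag{3.4}$$

*In particular, if $\gamma<d-1$ and $\sup_{\mathcal P_0}E|T-\mu|=O(n^{-1/2})$, then $\Lambda(T)$ is at least of order $(n\epsilon^2)^{D/2}$, a positive power of $n$.*

**Corollary 1.** *Fix $k$ and a bounded nonnegative kernel that vanishes outside the unit ball and is bounded away from zero on the ball of radius $1/2$. For any nonrandom bandwidths $h\le1$, the KR, Euclidean $k$-NN and CM imputation estimators have bounded sensitivity. Their maximal bias over $\mathcal P_0$ is therefore at least of order $n^{-\gamma/(\gamma+d-1)}$.*

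In Corollary 1, an empty average is taken to be zero, and all respondents are used if there are fewer than $k$.

Table 1 compares the two requirements. For example, take four covariates and a surface with bounded second derivatives. The root-$n$ rate is then attainable, whereas the estimators of Corollary 1 have maximal bias at least of order $n^{-2/5}$.

Table 1. Smoothness of the surface required for uniform root-$n$ estimation.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Necessary and sufficient, $\gamma_d$ | $1/\sqrt3$ | $6/5$ | $2$ | $20/7$ | $15/4$ |
| Necessary under bounded sensitivity | $1$ | $2$ | $3$ | $4$ | $5$ |

## 4. Discussion

In the model $\mathcal P$, an unknown jump costs nothing in asymptotic variance when $\gamma>\gamma_d$. For $\gamma_d<\gamma<d-1$, however, uniform root-$n$ accuracy requires that a single observation can have very large influence. In this range, stability in the sense of (3.3) and optimal accuracy are incompatible.

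The same minimax rate holds for the average treatment effect under unconfoundedness, when the propensity score and design satisfy (G), (S), (P) and $p_j\le1-b$, and both potential outcomes satisfy (Y). For the upper bound, apply Theorem 1 to each arm. For the lower bound, set the control outcome to zero in Theorem 2.

The results concern one surface that is a graph, and the estimator uses $\gamma$, $\alpha$, $b$ and $B$. Efficiency at $\gamma=\gamma_d$ is not decided. The lower bounds use a regression function that also jumps, so they do not apply when $m$ is known to be smooth across the surface. Finally, the results are asymptotic, and the construction has not been tuned for moderate samples.

## Appendix

Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. Since $\alpha>1$, the functions $f_j$, $p_j$ and $q_j$ are Lipschitz.

### Proof of Lemma 1

Fix $Q$, and cut $Q\times[0,1]$ into $J$ boxes of height $1/J$. Let $\pi_l$ be the response rate in box $l$ in the first training part. Each box has expected count at least $c/(\epsilon J)$. By the Chernoff and Hoeffding inequalities, outside an event of probability $Ce^{-J}$, every $\pi_l$ is within $1/J$ of its population value. Condition on a first part with this property.

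Let $\hat l$ maximize $|\pi_l-\pi_{l+3}|$ over $3\le l\le J-5$. The oscillation of $g$ on $Q$ is $o(1/J)$, so the surface meets at most two boxes, and they are adjacent. By (P), the maximum is at least $b-C/J$. If none of the boxes $l,\dots,l+3$ meets the surface, then $|\pi_l-\pi_{l+3}|\le C/J$. Hence the surface lies within the boxes $\hat l-1,\dots,\hat l+4$.

Let $W$ be the union of the boxes $\hat l-2,\dots,\hat l+5$, and put

$$\bar\pi=(\pi_{\hat l-2}+\pi_{\hat l+5})/2,\qquad \varsigma=\mathrm{sign}(\pi_{\hat l-2}-\pi_{\hat l+5}).$$

On $W$, the function $\varsigma(p-\bar\pi)$ is at least $b/3$ below the surface and at most $-b/3$ above it.

Let $u_Q$ be the lowest corner of $Q$. Consider the finitely many polynomials

$$G(u)=\epsilon\sum_{|a|<\gamma}\beta_a\{(u-u_Q)/L\}^a,\qquad\beta_a\in\mathbb Z,$$

whose graphs over $Q$ lie in $W$. Let $\tilde g$ maximize

$$\Psi(G)=\sum_i\varsigma(\delta_i-\bar\pi)\,I\{X_i\in W,\ X_i\text{ lies below the graph of }G\},$$

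where the sum is over the second training part. Rounding the coefficients of the Taylor polynomial of $g$ gives a candidate $G^\circ$, with coefficients $\beta^\circ$, such that $\sup_Q|G^\circ-g|\le C\epsilon$.

Norms on a space of polynomials of fixed degree are equivalent. Hence the volume between the graphs of $G$ and $G^\circ$ is of exact order $|\beta-\beta^\circ|\epsilon L^{d-1}\asymp|\beta-\beta^\circ|/n$. The volume between $G^\circ$ and $g$ is at most $C/n$. Therefore $\Psi(G)-\Psi(G^\circ)$ is a sum of independent bounded variables with mean at most $C-c|\beta-\beta^\circ|$ and variance at most $C|\beta-\beta^\circ|$. Bernstein's inequality gives

$$P\{\Psi(G)\ge\Psi(G^\circ)\}\le Ce^{-c|\beta-\beta^\circ|}.$$

If $\Delta_Q>s$, the maximizer has $|\beta-\beta^\circ|\ge cs-C$. Summing over these lattice points proves the lemma. ∎

### Proof of Theorem 1

Consider one training half, and let $\mathcal E=\{\max_Q\Delta_Q\le J-1\}$. Lemma 1 gives

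$$P(\mathcal E^c)\le CNe^{-cJ}=o(n^{-1}),\qquad E\{(1+\Delta_Q)^2I_{\mathcal E}\}\le C. \tag{A.1}$$

On $\mathcal E$, the region $R_1$ lies below the surface and $R_0$ lies above it. The strip has volume at most $2J\epsilon$. Since $\alpha>d/2$,

$$h_n^{2\alpha}=o(n^{-1/2}),\qquad h_n^{-2d}=o(n). \tag{A.2}$$

Given the training half, $U$ has mean $\mu_n=\int mq\bar a$, where

$$\bar a=\frac1{\tilde p}+\frac{Kf-(Kq)/\tilde p}{\tilde q}.$$

The pilots are bounded above and away from zero, and $|m|\le B$. By (2.2),

$$|\mu_n-\mu|\le C\int|p-\tilde p|\,|q-\tilde q|+C\|f-Kf\|_1+C\|q-Kq\|_1. \tag{A.3}$$

*The product term.* Condition on a $\tilde g$ for which $\mathcal E$ holds. Off the strip, Taylor polynomials approximate $f$ and $q$ within $Ch_n^\alpha$ on each piece, whatever its shape. The series estimators have integrated variance at most $C\dim V(h_n)/n\le Ch_n^{2\alpha}$. Truncation does not increase their errors. By the Cauchy–Schwarz inequality, the expected integral over $R_0\cup R_1$ is at most $Ch_n^{2\alpha}$.

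Now let $x=(u,z)\in\mathcal S$. Since $\epsilon\le n^{-1/D}$ and $\tau\ge n^{-1/(D+2)}$, we have $J\epsilon=o(\eta)$. For $u'$ in the base of (2.3),

$$|g(u')-\tilde g(u)|\le C\eta/J+J\epsilon=o(\eta).$$

So the two boxes lie on their intended sides of the surface, within distance $C\eta$ of $x$. Their volumes are at least $c\tau^DJ^{-2D}$. The box estimates thus have bias at most $C\eta$ and standard deviation at most

$$CJ^D(n\tau^D)^{-1/2}=CJ^D\tau\epsilon^{1/2}=o(\eta).$$

It follows that $E|\tilde q(x)-q_1(x)|+E|\tilde p(x)-p_0(x)|\le C\eta$. Below the surface $q=q_1$, and above it $p=p_0$. In both cases the integrand in (A.3) has expectation at most $C\eta$. The strip therefore contributes at most $C\eta J\epsilon=Cr_n$.

*The projection terms.* Off the strip, the $L^2$ errors of $Kf$ and $Kq$ are at most $Ch_n^{2\alpha}$, by Taylor approximation on the grid of mesh $h_n^2$. On the strip, $K$ averages over cells. On the base of a cell of index $j$ above $Q$,

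$$\mathrm{osc}(g-\tilde g)\le C(1+\Delta_Q)\,\epsilon j\tau . \tag{A.4}$$

For $\gamma\le1$, this holds because $\tilde g$ is constant on $Q$ and the base has side at most $L(j\tau)^{1/\gamma}$. For $\gamma>1$, compare both functions with the Taylor polynomial of $g$. The Taylor remainder and Markov's inequality for polynomials give $|\nabla(g-\tilde g)|\le C(1+\Delta_Q)\epsilon/L$, and the base has side at most $Lj\tau$.

On $\mathcal E$, it follows that each cell has diameter at most $C(L^{\bar\gamma}+\epsilon)J^2\tau=O(\eta)$. Cells lying on one side of the surface thus contribute at most $C\eta J\epsilon=Cr_n$ to the $L^1$ errors.

A cell that meets the surface has $j\le1+\Delta_Q$. By (A.4), each of its points satisfies $|z-g(u)|\le C(1+\Delta_Q)^2r_n$. These cells have total volume at most $Cr_nN^{-1}\sum_Q(1+\Delta_Q)^2$, and the errors on them are bounded. With (A.1), we conclude that

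$$E\{|\mu_n-\mu|I_{\mathcal E}\}\le C(r_n+h_n^{2\alpha}). \tag{A.5}$$

*The variance.* Since $D\ge2$, the number of cells is at most

$$CN\sum_{j\le J}(j\tau)^{-D}\le Cn\epsilon\tau^{-D}=Cn^2r_n^2 .$$

Write $E'$ for expectation given the training half. Because $\iint K^2=\dim V$,

$$E'H_{ij}^2\le C(1+\dim V)\le C(n^2r_n^2+h_n^{-2d}). \tag{A.6}$$

The Hoeffding decomposition is

$$U-\mu_n=\frac2n\sum_i\{\psi_n(O_i)-E'\psi_n\}+\mathrm{Rem},\qquad E'\mathrm{Rem}^2\le Cn^{-2}E'H_{ij}^2, \tag{A.7}$$

where the sum is over the evaluation half and

$$\psi_n(O)=\delta Y\bar a(X)+K\Big(\frac{qm}{\tilde q}\Big)(X)-\delta K\Big(\frac{qm}{\tilde p\tilde q}\Big)(X).$$

As $K$ is an $L^2$ contraction, $E'\psi_n^2\le C$. Now (A.2) and (A.5)–(A.7) give $E\{|U-\mu|I_{\mathcal E}\}\le C(n^{-1/2}+r_n)$. The final truncation cannot increase the error, and it bounds the error by $3B$ when $\mathcal E$ fails for either half. This proves (2.6).

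*Efficiency.* Let $\gamma>\gamma_d$, so that $r_n=o(n^{-1/2})$, and fix a law in $\mathcal P$. Then $\mu_n-\mu$ and $\mathrm{Rem}$ are $o_p(n^{-1/2})$.

The strip has vanishing volume, so $\tilde p\to p$ and $\tilde q\to q$ in $L^2$, in probability. Also $\|K\phi-\phi\|_2\to0$ for every fixed $\phi\in L^2$. For continuous $\phi$, this follows from piecewise constant approximation off the strip. The general case follows by density, since $K$ is a contraction.

Hence $\bar a$, $K(qm/\tilde q)$ and $K\{qm/(\tilde p\tilde q)\}$ converge in $L^2$, in probability, to $1/p$, $m$ and $m/p$. Thus $E'(\psi_n-\psi)^2\to0$ in probability, where

$$\psi(O)=m(X)+\frac{\delta\{Y-m(X)\}}{p(X)}$$

has mean $\mu$ and variance $\sigma^2_{KR}$. Apply Chebyshev's inequality conditionally in (A.7) and average the two halves. This gives

$$\hat\mu=\frac1n\sum_{i=1}^n\psi(O_i)+o_p(n^{-1/2}),$$

and the normal limit follows.

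Given the training half and $O_i$, the inner average in (2.5) has mean $2\mu_n+\psi_n(O_i)-E'\psi_n$. Its mean squared deviation from that value is at most $CE'H_{ij}^2/n=o(1)$. So the terms in braces in (2.5) differ from $\psi(O_i)-\mu$ by $o_p(1)$ in empirical mean square. The law of large numbers gives $\hat\sigma^2\to\sigma^2_{KR}$. ∎

### Proof of Theorem 2

Two priors are constructed under which the offset between $g$ and $g^*$ has different means but is hard to detect. Matching moments for this purpose goes back to Lepski, Nemirovski and Spokoiny (1999), and mixtures over disjoint cells were used for the MAR mean by Robins et al. (2009). The additional device here is to move both surfaces by a common random function. The property required of that function is in the spirit of local nondeterminism (Berman (1973)).

For a scalar or vector $\omega$, write $\langle\omega\rangle=1+|\omega|_\infty$.

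**Lemma 2.** *There is a random function $\Theta\in\mathcal H^\gamma(C)$ on $[0,1]^{d-1}$, with $|\Theta|\le1$, such that for all $k\ge1$ and $\omega\in\mathbb R^k$,*

$$\int\Big|E\exp\Big\{-\mathrm i\sum_{j=1}^k\omega_j\Theta(t_j)\Big\}\Big|^2dt_1\cdots dt_k\le Ck\,\Big\langle\sum_j\omega_j\Big\rangle^{-2}\langle\omega\rangle^{1-D}. \tag{A.8}$$

*Proof.* Let all variables $\zeta$ below be independent, with a common $C^\infty$ density supported in a sufficiently small interval about zero. Their characteristic function decays faster than any power. Take $\Theta=\zeta_0+\Theta_1$. The term $\zeta_0$ supplies the factor $C\langle\sum_j\omega_j\rangle^{-2}$. For the factor due to $\Theta_1$, assume that $|\omega_1|=|\omega|_\infty$, fix $t_2,\dots,t_k$, and integrate over $t_1$.

If $\gamma\ge1$, let $\Theta_1(t)=\sum_{a=1}^{d-1}\zeta_at^{(a)}$, where $t^{(a)}$ is the $a$th coordinate. Integration over each coordinate of $t_1$ gives a factor $C\langle\omega_1\rangle^{-1}$. Since $D=d$, this proves (A.8).

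If $\gamma<1$, let

$$\Theta_1(t)=\sum_{l\ge0}2^{-l\gamma}\sum_{a\in\mathbb Z^{d-1}}\zeta_{la}\,(1-|2^lt-a|_\infty)_+ .$$

Its increments are bounded by $C\sum_l2^{-l\gamma}\min(1,2^l|t-t'|)\le C|t-t'|^\gamma$.

Let $\varrho=1\wedge\min_{j\ge2}|t_1-t_j|_\infty$. Choose $l$ with $\varrho/4<2^{-l}\le\varrho/2$, and let $a$ be a lattice point nearest to $2^lt_1$. The corresponding tent function is at least $1/2$ at $t_1$ and vanishes at $t_2,\dots,t_k$. Taking the expectation over $\zeta_{la}$ alone bounds the squared characteristic function by

$$C\langle\omega_1\varrho^\gamma\rangle^{-D}\le C\langle\omega_1\rangle^{-D}+C\sum_{j\ge2}\big\langle\omega_1|t_1-t_j|_\infty^\gamma\big\rangle^{-D}.$$

Since $\gamma D>d-1$, the integral over $t_1$ is at most $Ck\langle\omega_1\rangle^{-(d-1)/\gamma}=Ck\langle\omega\rangle^{1-D}$. ∎

*The priors.* Fix an integer $M$ with $2M>D+2$. Let $\xi_+$ and $\xi_-$ be the positive and negative parts of $\xi\in[-1,1]$. The function $\xi=\xi_+-\xi_-$ is not in the span of

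$$1,\qquad \xi_+-2\xi_-,\qquad \xi_+^l,\ \ \xi_-^l\quad(2\le l<M). \tag{A.9}$$

By the Hahn–Banach theorem, some finite signed measure $\nu$ annihilates these functions and has $\int\xi\,d\nu>0$. Its total mass is zero. After scaling, $\nu=\nu_1-\nu_0$ for probability measures $\nu_0$ and $\nu_1$.

Let $\varphi$ be a $C^\infty$ function with $0\le\varphi\le1$ that is positive on $(0,1)^{d-1}$ and zero elsewhere. Let $0<\rho\le1$. On the cube $Q$, with $t=(u-u_Q)/L$, put

$$g(u)=\tfrac12+c_0\epsilon\varphi(t)\Theta_Q(t),\qquad g^*(u)=g(u)+c_0\epsilon\varphi(t)\rho\xi_Q .$$

Under the prior $\Pi_a$, $a=0,1$, the $\Theta_Q$ are copies of $\Theta$, the $\xi_Q$ have law $\nu_a$, all of them are independent, and $m_0=1/3$. Since $\epsilon\asymp L^\gamma$, both surfaces satisfy (G) when the constant $c_0$ is small. Moreover,

$$\mu=\frac12+\frac{c_0\epsilon}{3N}\sum_Q\int\varphi(t)\{\Theta_Q(t)+\rho\xi_Q\}\,dt .$$

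Hence, for a constant $c_1>0$,

$$E_{\Pi_1}\mu-E_{\Pi_0}\mu=c_1\epsilon\rho,\qquad \mathrm{Var}_{\Pi_a}(\mu)\le C\epsilon^2/N. \tag{A.10}$$

The parameters of $Q$ affect only observations in

$$A_Q=\{(u,z):u\in Q,\ |z-\tfrac12|<2c_0\epsilon\varphi(t)\}.$$

These sets are disjoint and have a common volume $w\asymp1/n$. In $A_Q$ use the coordinates $t$ and $y=(z-1/2)/\{c_0\epsilon\varphi(t)\}\in(-2,2)$. Given $X\in A_Q$, they have the bounded density $\varphi(t)/(4\int\varphi)$.

Give an observation the mark $*$, $0$ or $1$ according as its response is missing, zero or one. Put $v=y-\Theta_Q(t)\in(-3,3)$ and $s=\rho\xi_Q$. By (3.1), the probability of the mark $o$ has the form

$$\ell_o(v,s)=\ell_o(v,0)+\frac{e_o}9\big[I\{0<v\le s\}-2I\{s<v\le0\}\big], \tag{A.11}$$

where $e_*=0$, $e_0=-1$ and $e_1=1$. The function $\ell_o(\cdot,0)$ is a step function with its only possible jump at zero, and all mark probabilities are at least $1/9$.

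Let $\bar P_{a,k}$ be the joint law, mixed over $\Pi_a$, of $k$ observations conditioned to fall in $A_Q$.

**Lemma 3.** *Let $P^\dagger$ be any law of $k$ such observations that has the same distribution of positions, and gives each vector of marks conditional probability at least $9^{-k}$. Then*

$$\int\left\{\frac{d(\bar P_{1,k}-\bar P_{0,k})}{dP^\dagger}\right\}^2dP^\dagger\le C^k\rho^{D+2}. \tag{A.12}$$

*Proof.* The case $k=0$ is trivial. Set $\ell_o(v,s)=0$ for $|v|\ge3$. For marks $o_1,\dots,o_k$ and $y\in\mathbb R^k$, define

$$F(t,y)=E\int\prod_{j=1}^k\ell_{o_j}\{y_j-\Theta(t_j),\rho\xi\}\,d\nu(\xi).$$

For $y\in(-2,2)^k$, this is the difference between the two conditional probabilities of the marks. There are $3^k$ vectors of marks, so it suffices to prove $\iint F^2\,dy\,dt\le C^k\rho^{D+2}$.

The Fourier transform of $F$ in $y$ is

$$E\exp\Big\{-\mathrm i\sum_j\omega_j\Theta(t_j)\Big\}\int\Gamma(\rho\xi)\,d\nu(\xi),\qquad\text{where }\ \Gamma(s)=\prod_j\hat\ell_{o_j}(\omega_j,s).$$

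By (A.11), the difference $\hat\ell_o(\omega_j,s)-\hat\ell_o(\omega_j,0)$ equals $(e_o/9)\int_0^se^{-\mathrm i\omega_jv}dv$ for $s\ge0$, and twice that expression for $s\le0$. So $\Gamma$ is continuous, is smooth on each side of zero, and satisfies $\Gamma'(0-)=2\Gamma'(0+)$. Its two one-sided Taylor polynomials of degree $M-1$, evaluated at $s=\rho\xi$, therefore form a linear combination of the functions in (A.9). This combination is annihilated by $\nu$.

For $0\le l\le M$ and $0<|s|\le1$, the $l$th derivative in $s$ of the $j$th factor is bounded by $C\langle\omega\rangle^l/\langle\omega_j\rangle$. For $l=0$ this follows from bounded variation and compact support. For $l\ge1$ the derivative has modulus at most $|\omega_j|^{l-1}$. Using either the Taylor remainder or the bound on $\Gamma$ itself, and absorbing $k^M$ into $C^k$, we obtain

$$\Big|\int\Gamma(\rho\xi)\,d\nu(\xi)\Big|\le C^k\min(1,\rho\langle\omega\rangle)^M\prod_j\langle\omega_j\rangle^{-1}.$$

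Plancherel's identity and Lemma 2 now give

$$\iint F^2\le C^k\int\min(1,\rho\langle\omega\rangle)^{2M}\langle\omega\rangle^{1-D}\Big\langle\sum_j\omega_j\Big\rangle^{-2}\prod_j\langle\omega_j\rangle^{-2}\,d\omega .$$

At the cost of a factor $k$, restrict the integral to $|\omega_1|=|\omega|_\infty$. Replace $\langle\omega\rangle$ by $\langle\omega_1\rangle$, and then drop the restriction. Integrate out $\omega_2,\dots,\omega_k$ using $\int\langle a\rangle^{-2}\langle a+s\rangle^{-2}da\le C\langle s\rangle^{-2}$. This leaves

$$C^k\int\min(1,\rho\langle\omega_1\rangle)^{2M}\langle\omega_1\rangle^{-D-3}\,d\omega_1\le C^k\rho^{D+2},$$

because $2M>D+2$. ∎

*Completion of the proof.* The allocation of the units to the sets $A_Q$ has the same law under both priors. Let $k_Q$ be the number of units in $A_Q$, which is binomial with parameters $n$ and $w$. Given the allocation, the data in different sets are independent with laws $\bar P_{a,k_Q}$. The law of the remaining data does not depend on $a$.

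Kullback–Leibler divergence is bounded by chi-square divergence. By Lemma 3 with $P^\dagger=\bar P_{0,k}$, the Kullback–Leibler divergence between the two mixture laws of the sample is at most

$$\sum_QE(C^{k_Q})\,\rho^{D+2}\le Ne^{Cnw}\rho^{D+2}\le Cn\epsilon\rho^{D+2}.$$

Take $\rho=c_2\tau$ with $c_2$ small. By (2.1) and Pinsker's inequality, the total variation distance is at most $1/4$.

By (A.10), the prior means of $\mu$ differ by $c_1c_2r_n$, while the prior standard deviations are $O(\epsilon\tau^{(D+2)/2})=o(r_n)$. So, under each prior, $\mu$ is within $c_1c_2r_n/4$ of its prior mean with probability at least $7/8$. The test that selects the prior mean nearer to $T$ has error probabilities summing to at least $3/4$. Hence, under one of the priors, $|T-\mu|\ge c_1c_2r_n/4$ with probability at least $1/4$. This gives the term $r_n$ in (3.2).

For the term $n^{-1/2}$, fix $g=g^*=1/2$ and compare $m_0=1/3$ with $m_0=1/3+c_3n^{-1/2}$. The means differ by $c_3n^{-1/2}$, and the Kullback–Leibler divergence of the samples is at most $Cc_3^2$. The same testing argument applies when $c_3$ is small. The last assertions follow from Theorem 1, (1.7) and (1.8). ∎

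### Proof of Theorem 3

Write $\Lambda=\Lambda(T)$. Averaging $T$ over permutations of the sample preserves its expectation and, by Jensen's inequality, does not increase its sensitivity. So assume that $T$ is symmetric.

Pass from $\Pi_0$ to $\Pi_1$ by changing the law of one $\xi_Q$ at a time. For the step at $Q$, fix the parameters of all other cubes. Let $P^\circ\in\mathcal P_0$ have those parameters, with $\Theta_Q=0$ and $\xi_Q=0$. Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of an observation under $P^\circ$ given $X\in A_Q$ and given $X\notin A_Q$. Take independent $O_j\sim P_{\rm in}$ and $O_j'\sim P_{\rm out}$, and set

$$T_k=T(O_1,\dots,O_k,O'_{k+1},\dots,O'_n).$$

Under $P^\circ$, exactly $j-1$ of $n-1$ observations fall in $A_Q$ with probability

$$\binom{n-1}{j-1}w^{j-1}(1-w)^{n-j}\ge \frac{c^j}{j!}.$$

Restrict the expectation in (3.3) to this event, and integrate over $o\sim P_{\rm in}$ and $o'\sim P_{\rm out}$. This gives $E(T_j-T_{j-1})^2\le C^jj!\,\Lambda/n^2$. By the triangle inequality,

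$$\{E(T_k-T_0)^2\}^{1/2}\le C^k(k!\,\Lambda)^{1/2}/n. \tag{A.13}$$

The step at $Q$ changes the expectation of $T$ by

$$\sum_kP(k_Q=k)\,E\left\{(T_k-T_0)\frac{d(\bar P_{1,k}-\bar P_{0,k})}{dP_{\rm in}^k}(O_1,\dots,O_k)\right\}.$$

Here $T_0$ may be subtracted because it is independent of the density ratio, which has mean zero. Use $P(k_Q=k)\le(nw)^k/k!$, the Cauchy–Schwarz inequality, (A.13), and Lemma 3 with $P^\dagger=P^k_{\rm in}$. The absolute change is at most

$$\frac{\Lambda^{1/2}\rho^{1+D/2}}n\sum_k\frac{C^k}{\sqrt{k!}}\le\frac{C\Lambda^{1/2}\rho^{1+D/2}}n .$$

This bound is uniform in the fixed parameters. Summing over the $N\asymp n\epsilon$ steps, the expectations of $T$ under the two priors differ by at most $C\epsilon\rho(\Lambda\rho^D)^{1/2}$.

Choose $\rho=c_4\Lambda^{-1/D}$, with $c_4\le1$ so small that this is at most $c_1\epsilon\rho/2$. By (A.10), the average bias under one of the priors has absolute value at least $c_1\epsilon\rho/4$. This proves (3.4). The last assertion follows by solving (3.4) for $\Lambda$. ∎

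### Proof of Corollary 1

Constants here may also depend on $k$ and the kernel. All imputed values lie in $[0,1]$, so unit $i$ changes its own term in the sum (1.3) by at most one. It suffices to bound the second moment of the total change in the other imputed values when one unit is inserted at a fixed point $x$. By (1.5), it is enough to treat $\hat m_{kNN}$, $\hat m_{KR}$ and $\hat p$.

The value $\hat m_{kNN}(X_j)$ can change only if the open ball about $X_j$ of radius $|X_j-x|$ contains fewer than $k$ other respondents. Given $X_j$ and $X_l$, the probability that this happens for both $j$ and $l$ is at most

$$C\exp\{-cn\max(|X_j-x|,|X_l-x|)^d\}.$$

Integration gives $C/n^2$ for $j\ne l$ and $C/n$ for $j=l$. The number of affected units thus has bounded second moment.

Each of $\hat m_{KR}(X_j)$ and $\hat p(X_j)$ changes by at most $C\,I\{|X_j-x|\le h\}/(1+N_j)$, where $N_j$ counts the other respondents within distance $h/2$ of $X_j$. Given $X_j$ and $X_l$, this count dominates a binomial variable with mean at least $cnh^d$. Hence $E\{(1+N_j)^{-2}\mid X_j,X_l\}\le C(1+nh^d)^{-2}$. By the Cauchy–Schwarz inequality, the total change has second moment at most

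$$\frac{C(nh^d+n^2h^{2d})}{(1+nh^d)^2}\le C .$$

Theorem 3 completes the proof. ∎

## References

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal* **23**, 69–94.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Cattaneo, M. D., Titiunik, R. and Yu, R. R. (2025). Estimation and inference in boundary discontinuity designs: Location-based methods. arXiv:2505.05670.

Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. *Journal of the American Statistical Association* **89**, 81–87.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

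Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–331.

Han, F. and Ding, P. (2026). Imputation is all you need: Double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *The Annals of Statistics* **23**, 502–524.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

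Ning, J., Liou, M. and Cheng, P. E. (2019). Convex mixtures imputation and applications. *Statistica Sinica* **29**, 329–351.

Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* **25**, 2597–2619.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *The Annals of Statistics* **45**, 1951–1987.

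Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
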